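# The Learning Surface of Agnostic Meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many tasks a meta-learner needs when each task supplies too few examples to be learned and the labels may be arbitrarily noisy. For $K$ candidate classes of VC dimension $d$, $n$ tasks and $m$ examples per task, we show that the minimax excess risk is
$$\sqrt{\frac{\log K}{n}}+\sqrt{\frac dm}\,(\log n)^{-1/\max\{d,2\}}$$
up to powers of $\log\log n$, whenever $\log^2K\le n\le e^{\sqrt{m/d}}$. In this range, for fixed $d\ge2$, using $R$ times fewer examples than a single task requires costs $\exp(\widetilde\Theta(R^{d/2}))$ additional tasks. The same exponent, with $d=k$, governs halfspaces over $k$-dimensional linear representations. The upper bound comes from a multiscale bias correction of the minimum empirical risk, and the lower bound from two levels of moment matching.

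## 1. Introduction

Learning one task to excess error $\varepsilon$ over a class of VC dimension $d$ takes on the order of $d/\varepsilon^2$ examples. Shared representations, however, are often chosen from many small datasets, one for each user, clinic or device. None of these datasets shows reliably how well a representation serves its task. One hopes that the number of tasks makes up for this.

Aliakbarpour et al. [2] ask how many examples per task meta-learning needs and, given that number, how many tasks. For realizable problems, they show that a constant number of examples can suffice. Their agnostic guarantees still require $d/\varepsilon^2$ examples from every task. Alon et al. [3] call the error, as a function of both sample sizes, the *learning surface*. They study it for realizable problems and leave the agnostic case to future work. We determine the minimax agnostic surface, up to iterated logarithms, until the number of tasks becomes exponential in $\sqrt{m/d}$.

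### 1.1 Problem Setting

A *task* is a distribution $D$ on $\mathcal Z=\mathcal X\times\{\pm1\}$. Write $Dg=\int g\,dD$ and $\ell_h(x,y)=1\{h(x)\ne y\}$. For a class $H$ of classifiers and a distribution $Q$ over tasks, set
$$\operatorname{opt}_H(D)=\inf_{h\in H}D\ell_h,\qquad \mathcal R_Q(H)=\mathbb E_{D\sim Q}\operatorname{opt}_H(D).$$
A meta-learner receives $m$ i.i.d. examples from each of $n$ tasks drawn i.i.d. from $Q$. It may randomize, and it returns a member $\widehat H$ of a known family $\mathbb H$.

**Definition 1.** The *minimax learning surface* of $\mathbb H$ is
$$\mathfrak M(n,m,\mathbb H)=\inf_{\widehat H}\sup_Q\ \mathbb E\Big[\mathcal R_Q(\widehat H)-\inf_{H\in\mathbb H}\mathcal R_Q(H)\Big].$$
Its supremum over families of at most $K$ classes, each of VC dimension at most $d$, is $\mathfrak M_{d,K}(n,m)$.

Both quantities are nonincreasing in $n$ and $m$. Our upper bound uses only covering numbers.

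**Definition 2.** Let $A\ge1$. A class $H$ is *$(A,d)$-regular* if, for every probability measure $P$ and $0<\delta\le A$, it contains a $\delta$-cover of itself of size at most $(A/\delta)^d$ in the pseudometric $P(h\ne h')$.

Haussler's packing bound $e(d+1)(2e/\delta)^d$ [11] shows that classes of VC dimension $d$ are $(4e^2,d)$-regular.

Throughout, $n\ge3$, $K\ge2$, $d$ is an integer, and
$$L=\min\{\log n,\ m\}.$$
The constants $c,C>0$ may change between lines. Unless we say otherwise, they depend at most on $A$. We make the usual measurability assumptions.

### 1.2 Main Contributions

1. We construct a meta-learner that improves the usual $\sqrt{d/m}$ term by a factor of $L^{1/\max\{d,2\}}$, up to powers of $\log L$ (Algorithm 1 and Theorem 1).
2. We prove a matching lower bound when $\log n\le\sqrt{m/d}$, and without this restriction when $d\le2$ (Theorem 2). Corollary 1 converts the two bounds into an exchange rate between tasks and examples.
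3. We obtain the same sharp exponent for halfspaces over linear representations, the main example of [2] (Theorem 3).

### 1.3 Related Work

The model is Baxter's [6]. The agnostic bounds in [2, 6] score a class by its minimum empirical risk on each task. For finite families this rule, meta-ERM, has excess risk $O(\sqrt{\log K/n}+\sqrt{d/m})$. The second term bounds a bias, so averaging over tasks does not reduce it.

The closest precedent for our rate is one-dimensional. Given $m$ tosses of each of $n$ coins, Tian et al. [16] and Vinayak et al. [17] estimate the distribution of the biases at rate $1/m$ or $1/\sqrt{m\log n}$, according to the regime. Zhang and Amini [18] study a related trade-off for binomial mixtures. In our model, coins correspond to a domain with one point. A general class requires a minimum over infinitely many correlated means, and this changes the exponent.

We borrow several ideas. The pairing of polynomial approximation with moment matching comes from nonsmooth functional estimation [9, 12], and extrapolation to a larger Poisson sample goes back to Good and Toulmin [10]. The square root in our exponents reflects the approximate degree of OR [14]. Our nested Chebyshev polynomials imitate the recursive amplitude amplification of Aaronson and Ambainis [1], and our two-level priors are a form of the dual block composition surveyed in [8]. Finite geometries and harmonic analysis are also standard sources of lower bounds in discrepancy theory [13].

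## 2. A debiased meta-learner

With $R$ times more examples, the bias bound for the minimum empirical risk would shrink by $\sqrt R$. We cannot observe such a sample, but we can estimate expectations of statistics computed from it. The variance is large, and averaging over tasks pays for it.

### 2.1 Extrapolating to a larger sample

Draw a Poisson process with intensity $RmD$, and let $\widetilde D$ be its counting measure divided by $Rm$. Then
$$\chi_{R,m}(g):=\mathbb E\,e^{i\sqrt m\,\widetilde Dg}=\exp\Big\{Rm\,D\big(e^{ig/(R\sqrt m)}-1\big)\Big\}.$$

**Lemma 1.** *Let $a,R\ge1$, $\lambda=\log(eaR)$, $s\ge\lambda$ and $m\ge sR$. For $g:\mathcal Z\to[-a,a]$, there is a randomized statistic $\widehat\chi(g)$, computed from the values of $g$ at no more than $C\lambda m$ examples, such that for every $D$,*
$$|\mathbb E\widehat\chi(g)-\chi_{R,m}(g)|\le e^{-s},\qquad|\widehat\chi(g)|\le e^{C\lambda sR}.$$

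Appendix A.1 has the proof. Roughly, a statistic with $e^s$ Fourier terms can be extrapolated by a factor $R$ using $e^{sR}$ tasks.

### 2.2 A sparse approximation to the minimum

Coarse distinctions between classifiers have the largest variance and need the largest $R$. We therefore want an approximation to the minimum that has few frequencies at coarse scales.

Fix integers $d\ge2$ and $J\ge1$, and put
$$r=2^d,\qquad\Lambda=dJ,\qquad\eta=2^{-J},\qquad M=6\Lambda.$$
Call a forest with levels $V_0,\dots,V_J$ *balanced* if its leaves are exactly $V_J$, it has at most $J+1$ roots and $r^{2J}$ leaves, and no node has more than $r^2$ children. Write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$. For $\alpha\in\mathbb Z^{V_J}$, let $\alpha_w=\sum_{v\in V_J:\,w\preceq v}\alpha_v$ and $\alpha^{(j)}=(\alpha_w)_{w\in V_j}$.

**Lemma 2.** *Take a balanced forest and $\beta\in\mathbb R^{V_J}$ with $\min_v\beta_v=0$. Let $\Phi(x)=\min_v(\beta_v+x_v)$. There is a real trigonometric polynomial*
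$$F(x)=\sum_{\alpha\in\Omega}c_\alpha e^{i\pi\langle\alpha,x\rangle/(2M)},\qquad\Omega\subset\mathbb Z^{V_J},$$
*with the following properties.*

1. *$|F|\le M$ everywhere, and $|F-\Phi|\le4\eta$ on $[-M,M]^{V_J}$.*
2. *$\|\alpha\|_1\le e^{C\Lambda}$ for all $\alpha\in\Omega$.*
3. *For each $j$, the vector $\alpha^{(j)}$ takes at most $\exp(C\Lambda^5r^j)$ values on $\Omega$.*

We prove this in Appendix A.2.

### 2.3 The algorithm

The algorithm arranges covers of $H$ into a forest and extrapolates each level by its own factor. Below, $C_1$ and $C_2$ are sufficiently large constants.

> **Algorithm 1: Debiased score of a class on one task**
>
> **Input:** an $(A,d)$-regular class $H$, $m$ examples, and a depth $J$.
>
> **Set** $m_0=\lfloor m/(C_1\Lambda^2)\rfloor$, $R_j=r^{J-j}$ and $s_j=C_2\Lambda^5r^j$. Reserve two blocks of $m_0$ examples, with empirical measures $P_1$ and $P_2$. Divide the rest equally among the levels $j=0,\dots,J$.
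>
> 1. Choose a smallest $A4^{-j}$-cover $H_j\subset H$ under $P_1$ for each $j$. Map each element of $H_j$ to a nearest element of $H_{j-1}$, and each $h\in H$ to a nearest $\bar h\in H_J$.
> 2. Create one leaf labeled by each element of $H_J$. For $j=J,\dots,1$, group the nodes of $V_j$ by the image of their label in $H_{j-1}$. Cut each group into as few parts of size at most $r^2$ as possible, and give each part a parent labeled by that image.
> 3. Let $h_w$ be the label of node $w$. Set $f_w=\ell_{h_w}-\ell_{h_{\operatorname{parent}(w)}}$, with $f_w=\ell_{h_w}$ at a root.
> 4. Set $\widehat o=\min_hP_2\ell_h$ and $\beta_v=\sqrt{m_0}\,(\min_{h:\bar h=h_v}P_2\ell_h-\widehat o)$. Take $F$ from Lemma 2.
> 5. Set $g_{\alpha,j}=\frac{\pi}{2M}\sum_{w\in V_j}\alpha_wf_w$. Let $\widehat\chi_j$ be the statistic of Lemma 1 with parameters $(R_j,m_0,s_j)$, computed from the examples of level $j$.
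>
> **Return**
> $$S_H=\widehat o+\frac1{\sqrt{m_0}}\operatorname{Re}\sum_{\alpha\in\Omega}c_\alpha\prod_{j=0}^Je^{-i\sqrt{m_0}P_2g_{\alpha,j}}\,\widehat\chi_j(g_{\alpha,j}).$$

**Proposition 1.** *Let $\Theta_J=C_3\Lambda^72^\Lambda$ for a sufficiently large constant $C_3$. If $m\ge\Theta_J$, then for every task $D$,*
$$|\mathbb ES_H-\operatorname{opt}_H(D)|\le\frac{C\Lambda^22^{-J}}{\sqrt m},\qquad|S_H|\le1+\frac{e^{\Theta_J}}{\sqrt m}.$$

The proof is in Appendix A.3. Our meta-learner takes the largest $J$ with $\Theta_J\le L/8$ and returns the class whose average score over the $n$ tasks is smallest. If no $J\ge1$ qualifies, it runs meta-ERM.

**Theorem 1.** *Let $\mathbb H$ consist of at most $K$ classes that are $(A,d)$-regular, with $d\ge2$. If $n\ge\log^2K$, then*
$$\mathfrak M(n,m,\mathbb H)\le C\sqrt{\frac{\log K}n}+C\sqrt{\frac dm}\;L^{-1/d}\log^6(eL).$$

*Proof.* If no $J$ qualifies, then $L^{1/d}\le C$. Dudley's entropy bound shows that the minimum empirical risk has bias at most $C\sqrt{d/m}$, and Hoeffding's maximal inequality gives the claim.

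Otherwise, $\Lambda\le\log_2L$ and $\Theta_{J+1}>L/8$, so $2^{-J}\le C\Lambda^{7/d}L^{-1/d}$. The excess risk is at most twice the largest error of an average score. By Proposition 1 and Hoeffding's maximal inequality, its expectation is at most
$$\frac{C\Lambda^6L^{-1/d}}{\sqrt m}+C\Big(1+\frac{n^{1/8}}{\sqrt m}\Big)\sqrt{\frac{\log K}n}.$$
Finally, $n^{1/8}\sqrt{\log K/n}\le n^{-1/8}\le CL^{-1/2}\le CL^{-1/d}$. ∎

Classes of VC dimension one are covered by taking $d=2$.

## 3. Lower bounds

Let $Q^{[m]}=\int D^{\otimes m}\,dQ(D)$ be the law of the data from one task. It suffices to construct two task distributions that produce nearly the same data but have different risks.

**Lemma 3.** *Suppose $H$ has VC dimension at most $d$, $\mathcal R_{Q_-}(H)-\mathcal R_{Q_+}(H)\ge g$, and $\operatorname{TV}(Q_+^{[m]},Q_-^{[m]})\le1/(2n)$. Then $\mathfrak M_{d,2}(n,m)\ge g/8$.*

*Proof.* One of the two constant classifiers has mean risk at least as large under $Q_+$ as under $Q_-$. On two disjoint copies of $\mathcal X$, let $H_i$ act as $H$ on copy $i$ and as that constant on the other copy. Let $Q_i$ be the equal mixture of $Q_+$ on copy $i$ and $Q_-$ on the other copy.

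Under $Q_i$, the class $H_i$ is better by at least $g/2$. The two laws of the full dataset are within $1/2$ in total variation. Every learner therefore chooses wrongly with probability at least $1/4$ under one of them. ∎

### 3.1 Hiding a maximum

For a probability measure $\mu$ on $\mathcal X$ and $f\in L^2(\mu)$, let $D_f$ have density $(1+yf(x))^2/(1+\|f\|^2)$ with respect to $\mu\otimes\operatorname{Unif}\{\pm1\}$. Then
$$D_f\ell_h=\frac12-\frac{\langle f,h\rangle}{1+\|f\|^2}.\tag{1}$$

**Definition 3.** A class $H$ *carries $N$ coordinates at scale $\rho$* if there are a measure $\mu$ and a linear map $u\mapsto\phi_u$ from $\mathbb R^N$ to $L^2(\mu)$ such that $\|\phi_u\|\le\|u\|_2$ and
$$\sup_{h\in H}\langle\phi_u,h\rangle=\rho\max_ju_j\qquad\text{for all }u\in[0,1]^N.$$

**Example 1 (Hyperplanes).** Let $q$ be prime and $N\le q^d$. Choose pairwise linearly independent vectors $v_1,\dots,v_N\in\mathbb F_q^{d+1}$, and let $h_j(x)=1$ exactly when $\langle v_j,x\rangle=0$.

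This class has VC dimension at most $d$. Indeed, a shattered set must be linearly independent, and no $v_j$ annihilates $d+1$ independent vectors. Under the uniform measure, the events $\{h_j=1\}$ are pairwise independent with probability $1/q$. Their standardized indicators $\phi_j$ are therefore orthonormal, and
$$\langle\phi_j,h_{j'}\rangle=2\sqrt{q^{-1}(1-q^{-1})}\;1\{j=j'\}.$$
The class thus carries $N$ coordinates at a scale $\rho\ge\sqrt{2/q}$.

Let $H^B$ denote the class that applies an arbitrary member of $H$ on each of $B$ disjoint copies of the domain. Its VC dimension is $B$ times that of $H$.

**Proposition 2.** *Let $t,B\ge1$ be integers, $N=16t^2$, $\kappa=\lceil\log_2(2e^8N)\rceil$ and $\gamma=1/(4\kappa^2)$. Suppose that $H$ carries $N+1$ coordinates at scale $\rho$ and that $m\ge4B(N+1)/\gamma$. Then there are finitely supported $Q_\pm$ with*
$$\mathcal R_{Q_-}(H^B)-\mathcal R_{Q_+}(H^B)\ge\frac{\gamma\rho}{12}\sqrt{\frac Bm},\qquad\operatorname{TV}(Q_+^{[m]},Q_-^{[m]})\le2B2^{-t}+2e^{-m/4}.$$

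Appendix B.2 has the proof. The proposition says that a maximum of about $\log^2n$ coordinates can be hidden from $n$ tasks. Example 1 supplies that many coordinates at scale about $(\log n)^{-1/d}$.

### 3.2 The minimax rate

**Theorem 2.** *Let $n\ge\log^2K$. If $d\le2$ or $\log n\le\sqrt{m/d}$, then*
$$\mathfrak M_{d,K}(n,m)\ge c\sqrt{\frac{\log K}n}+c\sqrt{\frac dm}\;\frac{L^{-1/\max\{d,2\}}}{\log^4(eL)}.$$

We prove this in Appendix B.3. Theorems 1 and 2 have universal constants for VC classes, and they agree up to a factor $\log^{10}(eL)$.

**Corollary 1.** *Fix $d\ge2$ and $K$, and allow constants to depend on them. Let $R=1/(m\varepsilon^2)$, and suppose $R_0\le R\le m^{1/d}$ for a sufficiently large constant $R_0$. The least $n$ with $\mathfrak M_{d,K}(n,m)\le\varepsilon$ satisfies*
$$\max\Big\{\frac c{\varepsilon^2},\ \exp\frac{R^{d/2}}{\log^CR}\Big\}\le n\le\frac C{\varepsilon^2}+\exp\big(R^{d/2}\log^CR\big).$$

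*Proof.* The function $L^{-1/d}\log^6(eL)$ is eventually decreasing, and $m\ge R^d$. For $n$ as large as the right side, each term in Theorem 1 is therefore at most $\varepsilon/2$.

For $n=\lfloor\exp(R^{d/2}/\log^CR)\rfloor$, we have $\log n\le\sqrt{m/d}$, and the second term in Theorem 2 exceeds $\varepsilon$. Monotonicity excludes all smaller $n$. The first term in Theorem 2 holds for every $m$ (Appendix B.3) and gives $n\ge c/\varepsilon^2$. ∎

Thus, as $\varepsilon\to0$, any fixed factor of examples can be saved without changing the order of the number of tasks. With $\varepsilon^{-3}$ tasks, or any higher power, the optimal number of examples per task is $\varepsilon^{-2}/\log^{2/d}(1/\varepsilon)$, up to iterated logarithms.

## 4. Linear representations

The exponent also appears in the standard geometric example. For $W\in\mathbb R^{k\times p}$, let
$$H_W=\{x\mapsto\operatorname{sign}(\langle a,Wx\rangle+b):a\in\mathbb R^k,\ b\in\mathbb R\},$$
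and let $\mathbb H_{p,k}$ be the family of all such classes. In this section and Appendix C, constants may depend on $k$.

**Theorem 3.** *Fix $k\ge2$ and let $p\ge2k$. If $n\ge(p\log(nm))^2$, then*
$$\mathfrak M(n,m,\mathbb H_{p,k})\le C\sqrt{\frac{p\log(nm)}n}+\frac{C\log^6(eL)}{\sqrt m\,L^{1/k}}.$$
*If $\log n\le\sqrt m$, then*
$$\mathfrak M(n,m,\mathbb H_{p,k})\ge\frac c{\sqrt m\,L^{1/k}\log^3(eL)}.$$

The proof is in Appendix C. The lower bound allows the learner to output any linear map into $\mathbb R^k$.

## 5. Discussion and conclusions

More tasks always compensate for some shortage of examples, but the exchange rate worsens quickly with dimension. In the range of Theorem 2, meta-ERM is already optimal up to iterated logarithms once $d\ge\log\log n$.

Our results have three limitations. First, the powers of $\log L$ do not match. Second, for $d\ge3$ and $\log n>\sqrt{m/d}$, Theorem 1 still holds, but we do not prove a matching lower bound. Third, the results concern sample sizes for learners that return a member of the given family. We make no claim about running time or about learners that may return larger classes.

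## Appendix A. Upper bound proofs

### A.1 Proof of Lemma 1

Let $w=e^{ig/(R\sqrt m)}-1$. The target is $\exp(RmDw)$, and $|w|^2=-2\operatorname{Re}w$. Put $\sigma=C_0s$ for a large constant $C_0$.

**Step 1: Factor the target.** Let $w_0=w\,1\{|w|\le1/(4R)\}$. Partition the remaining points by the sign of $\operatorname{Im}w$ and by the value $\delta\in\{2,1,\frac12,\dots\}$ for which $\delta/2<|w|\le\delta$. On each part, $-\operatorname{Re}w\ge\delta^2/8$, so
$$w=\frac{|\operatorname{Im}w|}\delta\Big(\pm i\delta-\frac{\delta^2}8\Big)-2u$$
for a function $u$ with values in $[0,1]$. Hence
$$w=w_0+\sum_{l=1}^{l_0}\zeta_lu_l,\qquad l_0\le C\lambda,\quad0\le u_l\le1,\quad|\zeta_l|^2\le-9\operatorname{Re}\zeta_l,$$
where the $\zeta_l$ are constants. If $m\ge16a^2$, then $w=w_0$, and we take $l_0=0$.

The target is now a product of $l_0+1$ factors of modulus at most one. We estimate each from its own $Cm$ examples, with bias at most $3e^{-\sigma}$ and modulus at most $e^{CsR}$. The product of the estimates has bias at most $(1+3e^{-\sigma})^{l_0+1}-1\le e^{-s}$, which will prove the lemma.

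**Step 2: The factor $z=\exp(RmDw_0)$.** Let $v=D|w_0|^2$ and $v_0=2\sigma/(Rm)$. Since $|z|=e^{-Rmv/2}$, we have $|z|\le e^{-\sigma}$ whenever $v\ge v_0$.

Draw $\nu\sim\operatorname{Poisson}(m)$ and set $U=\prod_{j\le\nu}(1+Rw_0(Z_j))$ for examples $Z_j$. Then $\mathbb EU=z$ and $\mathbb E|U|^2\le e^{mR^2v}$. Define
$$U'=U\,1\{|U|\le e^{9\sigma R},\ \nu\le Cm\},$$
with $C$ chosen so that $\mathbb P(\nu>Cm)\le e^{-10C_0m}\le e^{-10\sigma R}$. If $v\le4v_0$, then $\mathbb E|U|^2\le e^{8\sigma R}$. Markov's inequality and Cauchy–Schwarz then give $|\mathbb EU'-z|\le2e^{-\sigma}$.

Let $\widehat v$ be the mean of $|w_0|^2$ over $m$ further examples. Our estimate is $U'1\{\widehat v\le2v_0\}$. Because $|w_0|^2\le1/(16R^2)$, multiplicative Chernoff bounds give the following cases.

- If $v\le v_0$, the indicator vanishes with probability at most $e^{-32\sigma R/3}$. The bias is at most $3e^{-\sigma}$.
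- If $v_0<v\le4v_0$, the bias is at most $2e^{-\sigma}+|z|\le3e^{-\sigma}$.
- If $v>4v_0$, the indicator equals one with probability at most $e^{-16\sigma R}$. The bias is at most $e^{-7\sigma R}+|z|\le2e^{-\sigma}$.

**Step 3: A factor $\exp(Rm\zeta p)$ with $p=Du_l$.** These factors occur only when $m<16a^2$, so here $\log(Rm)\le Cs$. Expand
$$e^{Rm\zeta p}=\sum_{j\ge0}b_jT_j(1-2p)$$
in Chebyshev polynomials. The $b_j$ are the cosine coefficients of the entire periodic function $\exp(Rm\zeta\sin^2(\theta/2))$. For real $x,y$, maximizing over $x$ gives
$$\operatorname{Re}\big(\zeta(x+iy)^2\big)\le\frac{|\zeta|^2}{-\operatorname{Re}\zeta}\,y^2\le9y^2.$$
Shift the contour to $\operatorname{Im}\theta=\tau:=\sqrt{s/(Rm)}\le1$, where $|\operatorname{Im}\sin(\theta/2)|\le\tau$. This gives $|b_j|\le2e^{9s-j\tau}$. Truncation at $j_0=\lceil Cs/\tau\rceil\le C'\sqrt{sRm}$ therefore has error at most $2e^{9s-j_0\tau}/\tau\le e^{-\sigma}$.

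We use Lemma 4.4 of Vinayak et al. [17]: for $j<t$, the coefficients of $T_j(2p-1)$ in the basis $\binom tl p^l(1-p)^{t-l}$, $0\le l\le t$, have modulus at most $(t+1)e^{j^2/t}$.

Take $t=j_0+m\le Cm$. For each of $t$ examples $Z$, toss a coin with bias $u_l(Z)$. Return the coefficient of the truncated series indexed by the number of heads. This statistic is unbiased for the truncated series, and its modulus is at most
$$2e^{9s}(j_0+1)(t+1)e^{j_0^2/m}\le e^{CsR}.\qquad∎$$

### A.2 Proof of Lemma 2

**Step 1: An approximate OR on the forest.** Let $G(z)=\frac12(1-T_r(1-2z/r^2))$. This polynomial has degree $r$, maps $[0,r^2]$ into $[0,1]$, and satisfies $G(0)=0$ and $G'(0)=1$. The bounds $|T_r'|\le r^2$ and $|T_r''|\le r^4/3$ on $[-1,1]$ give
$$z-z^2/3\le G(z)\le z\qquad(0\le z\le r^2).$$

For $y\in[0,1]^{V_J}$, set $p_v=y_v$ at leaves and $p_w=G(\sum_{w'\text{ child of }w}p_{w'})$ at other nodes. All these values lie in $[0,1]$. Let $Y_w$ be the sum of $y$ over the leaves below $w$. Induction from the leaves gives
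$$Y_w-\frac{J-j}3Y_w^2\le p_w\le Y_w\qquad(w\in V_j).\tag{2}$$
With $b=\lceil3J\log(M/\eta)\rceil$, define
$$P(y)=1-\prod_{w\in V_0}\prod_{l=0}^{3\Lambda}\big(1-p_w(2^{-l}y)\big)^b.$$
The product has $\Gamma\le C\Lambda^4$ factors, counted with multiplicity. By (2), $0\le P(y)\le\min\{1,\Gamma\sum_vy_v\}$.

Suppose some $y_v\ge1/2$, and let $w$ be the root above $v$. Since $1/2\le Y_w\le4^\Lambda$, some $0\le l\le3\Lambda$ satisfies $1/(2J)\le2^{-l}Y_w\le1/J$. By (2), $p_w(2^{-l}y)\ge1/(3J)$, so $P(y)\ge1-\eta/M$.

Each monomial of $p_w$ is a product of at most $r$ monomials from its children. Consequently, each monomial of $P$ has degree at most $\Gamma r^J$, and its variables have at most $\Gamma r^j$ ancestors in $V_j$.

**Step 2: Thresholds.** Let $\mathcal T=\{-M,-M+\eta,\dots,M-\eta\}$ and $q=\lceil\log_2(\Gamma4^\Lambda M/\eta)\rceil\le C\Lambda$. For each $t\in\mathcal T$ and leaf $v$, choose a $4M$-periodic, $(1/\eta)$-Lipschitz function into $[0,1]$ which, for $x\in[-M,M]$, equals one when $\beta_v+x\le t$ and zero when $\beta_v+x\ge t+\eta$.

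Convolution with the nonnegative Jackson kernel approximates this function within $1/(2q)$ by a $[0,1]$-valued trigonometric polynomial of degree at most $CqM/\eta$. Let $\varphi_{t,v}$ be its $q$th power. It has degree at most $C\Lambda^3/\eta$. It is at least $1/2$ on the first set and at most $2^{-q}$ on the second.

**Step 3: Sum over thresholds.** Define
$$F(x)=M-\eta\sum_{t\in\mathcal T}P\big((\varphi_{t,v}(x_v))_v\big).$$
Clearly $|F|\le M$. Let $\|x\|_\infty\le M$, so that $|\Phi(x)|\le M$. The summand is at least $1-\eta/M$ when $t\ge\Phi(x)$, and at most $\eta/M$ when $t\le\Phi(x)-\eta$. At most one threshold satisfies neither condition. Hence $F(x)$ is within $3\eta$ of $M-\eta\,\#\{t\in\mathcal T:t\ge\Phi(x)\}$, which is within $\eta$ of $\Phi(x)$.

Every frequency of $F$ comes from a monomial of $P$. Thus $\|\alpha\|_1\le C\Gamma r^J\Lambda^3/\eta\le e^{C\Lambda}$, and $\alpha^{(j)}$ has at most $\Gamma r^j$ nonzero entries. There are at most $e^{C\Lambda}$ choices for the position and value of each entry, which gives the third property. ∎

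### A.3 Proof of Proposition 1

Regularity gives $|H_j|\le r^{2j}$. Since $|V_{j-1}|\le|H_{j-1}|+|V_j|/r^2$, we have $|V_j|\le(J-j+1)r^{2j}$, and the forest is balanced.

Lemma 1 applies with $a=e^{C\Lambda}$, because $\lambda\le C\Lambda\le s_j$ and $s_jR_j=C_2\Lambda^52^\Lambda\le m_0$. For large $C_1$, each level has the $C\Lambda m_0$ examples it needs. Since $|c_\alpha|\le M$, the sum defining $S_H$ has modulus at most
$$M|\Omega|\exp\big(C(J+1)\Lambda^62^\Lambda\big)\le\exp(C\Lambda^72^\Lambda).$$
This proves the bound on $|S_H|$. We bound the bias in three steps, using $m_0\ge4^J$.

**Step 1: Reduce to the leaves.** Let $E$ range over the sets $\{h\ne h'\}$ with $h,h'\in H$, and define
$$\Delta_1=\sup_E\,[D(E)-2P_1(E)],\qquad\Delta_2=\sup_E\,[P_2(E)-2D(E)].$$
By regularity, these sets have at most $(4Am_0)^{2d}$ traces on $2m_0$ points. The relative deviation inequalities [7, Theorem 5.1] give, with probability at least $1-\delta$,
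$$\Delta_i\le\frac{4\,\big(2d\log(4Am_0)+\log(4/\delta)\big)}{m_0}.$$
As $\log(4Ax)/x$ decreases for $x\ge1$, it follows that $\mathbb E\Delta_i\le C\Lambda\eta^2$.

Put $\xi_v=\sqrt{m_0}(D-P_2)\ell_{h_v}$. Minimizing first over the classifiers assigned to each leaf gives
$$\big|\sqrt{m_0}(\operatorname{opt}_H(D)-\widehat o)-\Phi(\xi)\big|\le\sqrt{m_0}\sup_h|(D-P_2)(\ell_h-\ell_{\bar h})|.\tag{3}$$
Given the first block, the functions on the right form a fixed class containing zero. Its $L^2(P_2)$ radius $\varrho\le1$ satisfies $\varrho^2\le4A\eta^2+2\Delta_1+\Delta_2$. Its covering number at radius $u$ is at most $(4A/u^2)^{2d}$. By symmetrization and Dudley's bound, the expectation of (3) is at most
$$C\,\mathbb E\int_0^\varrho\sqrt{d\log(4A/u^2)}\,du\le C\sqrt\Lambda\,(\eta+\mathbb E\varrho)\le C\Lambda\eta.$$

**Step 2: Introduce the larger samples.** For the analysis only, draw independent Poisson processes with intensities $R_jm_0D$. Let $\widetilde D_j$ be their counting measures divided by $R_jm_0$. If $v_j$ denotes the ancestor of $v$ in $V_j$, set
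$$Z_v=\sqrt{m_0}\sum_{j=0}^J(\widetilde D_j-D)f_{v_j},\qquad X=\xi+Z.$$
Given the first block, $Z_v$ is a centered Poisson integral with jumps at most $m_0^{-1/2}\le\eta$. Its variance is
$$\sum_jr^{j-J}Df_{v_j}^2\le\sum_jr^{j-J}(8A4^{-j}+\Delta_1)\le C\Lambda\eta^2+2\Delta_1,$$
where we used $r\ge4$. The variance is also at most $2$.

For $|t|\le1/\eta$, the Poisson exponential formula gives $\log\mathbb Ee^{tZ_v}\le t^2\operatorname{Var}Z_v$, conditionally on the first block. The resulting maximal inequality over at most $4^\Lambda$ leaves gives $\mathbb E\|Z\|_\infty\le C\Lambda\eta$. Combined with Hoeffding's lemma for $\xi_v$, the same formula gives $\mathbb Ee^{|X_v|}\le C$. Therefore
$$\mathbb E\big[\|X\|_\infty1\{\|X\|_\infty>M\}\big]\le C4^\Lambda e^{-M/2}\le C\eta.$$
The function $\Phi$ is $1$-Lipschitz in the supremum norm, and $\Phi(0)=0$. Lemma 2 now yields
$$\mathbb E|F(X)-\Phi(\xi)|\le\mathbb E\|Z\|_\infty+4\eta+C\eta\le C\Lambda\eta.\tag{4}$$

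**Step 3: Replace them by the estimates.** Condition on the first two blocks. Give each node a real variable $y_w$, and define
$$F^*(y)=F\Big(\big(\textstyle\sum_{w\preceq v}y_w\big)_v\Big)=\sum_{\alpha\in\Omega}c_\alpha\prod_je^{i\pi\langle\alpha^{(j)},y^{(j)}\rangle/(2M)}.$$
Equip the span of these exponentials with the supremum norm. Let $\mathsf T_j$ multiply the term indexed by $\alpha$ by $\chi_{R_j,m_0}(g_{\alpha,j})$. Let $\mathsf T_j'$ multiply it by $\mathbb E\widehat\chi_j(g_{\alpha,j})$.

The operator $\mathsf T_j$ is an average of translations, so its norm is at most one. Both multipliers depend only on $\alpha^{(j)}$. Projection onto the terms with a given value of $\alpha^{(j)}$ also has norm at most one, because it averages translations of $y^{(j)}$ against a character. Lemmas 1 and 2 therefore give, for large $C_2$,
$$\|\mathsf T_j'-\mathsf T_j\|\le\exp(C\Lambda^5r^j-s_j)\le\frac\eta{2M(J+1)}.$$
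It follows that $\|\prod_j\mathsf T_j'-\prod_j\mathsf T_j\|\le\eta/M$.

Evaluate at $y_w=-\sqrt{m_0}P_2f_w$. There, $(\prod_j\mathsf T_j)F^*$ equals the conditional mean of $F(X)$. Since the levels use independent examples, the real part of $(\prod_j\mathsf T_j')F^*$ equals the conditional mean of $\sqrt{m_0}(S_H-\widehat o)$. These means differ by at most $\eta$.

Together with (3) and (4), this bounds the bias by $C\Lambda\eta/\sqrt{m_0}\le C\Lambda^2\eta/\sqrt m$. ∎

## Appendix B. Lower bound proofs

### B.1 Two lemmas

The first lemma lets us treat the coordinates of $u$ as if they were observed separately. It uses the standard coherent-state vectors
$$e(u)=e^{-u^2/2}\big(u^j/\sqrt{j!}\big)_{j\ge0}\quad(u\in\mathbb R),\qquad e(u)=\bigotimes_ie(u_i)\quad(u\in\mathbb R^I).$$
They satisfy $\langle e(u),e(u')\rangle=e^{-\|u-u'\|^2/2}$. For a prior $\nu$, let $\Sigma(\nu)=\int e(u)e(u)^\top d\nu(u)$. This operator has trace norm one, and $\Sigma$ takes product measures to tensor products.

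**Lemma 4.** *Let $u\mapsto\phi_u$ be a linear contraction from $\mathbb R^I$ to $L^2(\mu)$. Let $Q,Q'$ be the laws of $D_{\phi_u/\sqrt{2m}}$ under finitely supported priors $\nu,\nu'$. Then*
$$\operatorname{TV}(Q^{[m]},Q'^{[m]})\le\tfrac12\|\Sigma(\nu)-\Sigma(\nu')\|_{\rm tr}+2e^{-m/4}.$$
*If $\nu,\nu'$ are measures on $[-a,a]$ with the same first $\kappa$ moments, then*
$$\|\Sigma(\nu)-\Sigma(\nu')\|_{\rm tr}\le2e^{8a^2}2^{-\kappa}.\tag{5}$$

*Proof.* Let $\bar\mu=\mu\otimes\operatorname{Unif}\{\pm1\}$ and $a_u(x,y)=\sqrt{2m}+y\phi_u(x)$. On $\bigsqcup_{j\ge0}\mathcal Z^j$, with measure $\sum_j\bar\mu^{\otimes j}/j!$, define
$$\psi_u(z_1,\dots,z_j)=e^{-\|a_u\|^2/2}\prod_{i\le j}a_u(z_i).$$
Then $\psi_u^2$ is the density of a Poisson$(\|a_u\|^2)$ number of draws from $D_{\phi_u/\sqrt{2m}}$. Also, $\langle\psi_u,\psi_{u'}\rangle=e^{-\|\phi_{u-u'}\|^2/2}$.

Choose a matrix $S$ with $\|Su\|^2=\|u\|^2-\|\phi_u\|^2$. The vectors $\psi_u\otimes e(Su)$ have the same inner products as the vectors $e(u)$, so a linear isometry sends the latter to the former. For any test function $|\varphi|\le1$, there is therefore an operator $O$ of norm at most one with $\int\varphi\psi_u^2=\langle e(u),Oe(u)\rangle$ on both supports.

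The two Poisson mixtures are thus within $\frac12\|\Sigma(\nu)-\Sigma(\nu')\|_{\rm tr}$ in total variation. Since $\|a_u\|^2\ge2m$, each contains at least $m$ draws except with probability $e^{-m/4}$. Keeping the first $m$ draws proves the first claim.

For the second claim, $z\mapsto e(z)e(z)^\top$ is entire, with trace norm at most $e^{2|z|^2}$. Cauchy's estimate on $|z|=2a$ bounds its $j$th Taylor coefficient by $e^{8a^2}(2a)^{-j}$. The terms with $j\le\kappa$ cancel, and summing the others gives (5). ∎

**Lemma 5.** *Let $\kappa\ge1$ be an integer and $\gamma=1/(4\kappa^2)$. There are finitely supported probability measures $\mu_0$ on $[0,1-\gamma]$ and $\mu_1$ on $[0,1-\gamma]\cup\{1\}$ that have the same first $\kappa$ moments and satisfy $\mu_1\{1\}\ge1/2$.*

*Proof.* For polynomials of degree at most $\kappa$, Markov's inequality gives $\|p'\|_{[0,1]}\le2\kappa^2\|p\|_{[0,1]}$. Hence $|p(1)|\le2\|p\|_{[0,1-\gamma]}$. By finite-dimensional duality, $p(1)=\int p\,d\sigma$ for a finitely supported signed measure $\sigma$ on $[0,1-\gamma]$ of norm at most two. Taking $p=1$ shows that $\|\sigma^+\|=1+\|\sigma^-\|\le2$. Set $\mu_0=\sigma^+/\|\sigma^+\|$ and $\mu_1=(\sigma^-+\delta_1)/\|\sigma^+\|$. ∎

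### B.2 Proof of Proposition 2

Take $\mu_0,\mu_1$ from Lemma 5 with order $\kappa$, and $\pi_0,\pi_1$ from the same lemma with order $t$. Define a prior $\nu_+$ on $[0,1]^{N+1}$ as follows. Set $u_0=1-\gamma$, draw $\theta\sim\pi_0$, and draw $u_1,\dots,u_N$ independently from $\theta\mu_0+(1-\theta)\mu_1$. Define $\nu_-$ in the same way using $\pi_1$.

The maximum of $u$ is always $1-\gamma$ or $1$. Under $\nu_+$, it equals one with probability at least $1-e^{-N/(8t^2)}>3/4$. Under $\nu_-$, it does so with probability at most $1/2$. The expected maxima differ by at least $\gamma/4$.

Write $\Sigma_i=\Sigma(\mu_i)$. By (5), $\|\Sigma_0-\Sigma_1\|_{\rm tr}\le1/N$. Expand $(\Sigma_1+\theta(\Sigma_0-\Sigma_1))^{\otimes N}$ in powers of $\theta$. Integration against $\pi_0-\pi_1$ removes all powers up to $t$, so
$$\|\Sigma(\nu_+)-\Sigma(\nu_-)\|_{\rm tr}\le2\sum_{j>t}\binom NjN^{-j}\le4\cdot2^{-t}.$$

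Give each of the $B$ copies of the domain mass $1/B$. For $u=(u^1,\dots,u^B)$, let $\phi_u$ equal $\sqrt B\,\phi_{u^b}$ on copy $b$. This map is again a contraction. Let $Q_\pm$ be the law of $D_f$, where $f=\phi_u/\sqrt{2m}$ and $u\sim\nu_\pm^{\otimes B}$. Telescoping the tensor product and applying Lemma 4 gives the total variation bound.

Finally,
$$\sup_{h\in H^B}\langle f,h\rangle=\frac\rho{\sqrt{2mB}}\sum_b\max_ju_j^b\le\rho\sqrt{\frac B{2m}},\qquad\|f\|^2\le\frac{B(N+1)}{2m}\le\frac\gamma8.$$
By (1), the risks differ by at least $(\gamma/4-\gamma/8)\rho\sqrt{B/(2m)}$. ∎

### B.3 Proof of Theorem 2

It suffices to prove each of the two terms separately.

For the first term, take $\lfloor\log_2K\rfloor$ points, one singleton class for each labeling, and tasks that are point masses. For every $m$, this is ordinary agnostic learning from $n$ examples. Its minimax excess risk is at least $c\sqrt{\log K/n}$ [4, Chapter 5].

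For the second term, we apply Lemma 3 in three cases.

**Case 1: $d\le2$.** Let $\mathcal X$ be one point and $H=\{\pm1\}$. We use two classical facts (see [9]). The best uniform approximation to $|x|$ on $[-a,a]$ by polynomials of degree $\kappa$ has error at least $ca/\kappa$. If a continuous function on an interval has best approximation error $E$ at degree $\kappa$, then two finitely supported priors with the same first $\kappa$ moments give it means that differ by $2E$.

If $\log n>m$, apply these facts with $\kappa=m$ to $\operatorname{opt}_H=\min\{p,1-p\}$, where $p=D(y=1)$. The data laws coincide, and the risks differ by at least $c/m$.

If $\log n\le m$, take $m'=\lceil Cm\rceil$, $\phi_u=u$ and $f=u/\sqrt{2m'}$ with $|u|\le\sqrt L$. The function $|f|/(1+f^2)$ has approximation error at least $c\sqrt{L/m'}/\kappa$, as one sees by multiplying an approximant by $1+f^2\le2$. Choose $\kappa=\lceil CL\rceil$. By (1), the risks differ by at least $c/\sqrt{mL}$. By Lemma 4, the data laws with $m'$ examples are within $e^{8L}2^{-\kappa}+2e^{-m'/4}\le1/(2n)$. Monotonicity in $m$ completes this case.

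**Case 2: $3\le d\le5\log n$.** Here $L=\log n$ and $dL^2\le m$. In Proposition 2, take $t=\lceil\log_2(8nd)\rceil$. Then $N\le CL^2$ and $1/\gamma\le C\log^2(eL)$. Put
$$d_0=\min\{d,\lceil\log_2(N+1)\rceil\},\qquad B=\lfloor d/d_0\rfloor,\qquad m'=\lceil Cm\log^2(eL)\rceil.$$
Bertrand's postulate gives a prime $q$ with $(N+1)^{1/d_0}\le q\le4(N+1)^{1/d}$. Example 1 then gives a class $H$ of VC dimension at most $d_0$ that carries $N+1$ coordinates at a scale $\rho\ge cL^{-1/d}$. The class $H^B$ has VC dimension at most $d$.

For large $C$, Proposition 2 applies with $m'$ examples and gives total variation at most $1/(2n)$. Since $B\ge cd/\log(eL)$, the risks differ by at least $c\sqrt{d/m}\,L^{-1/d}\log^{-7/2}(eL)$. Monotonicity again completes the case.

**Case 3: $d>5\log n$.** Let $H$ be the $2^d$ parities on $\{\pm1\}^d$, and put $\theta=\sqrt{d/(4m)}\le1$. Let $Q_-$ be concentrated on the uniform task. Under $Q_+$, draw $h$ uniformly from $H$ and use the task with density $1+\theta yh(x)$. The risks differ by $\theta/2$. Orthogonality gives
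$$\chi^2\big(Q_+^{[m]}\,\big\|\,Q_-^{[m]}\big)=2^{-d}\big((1+\theta^2)^m-1\big)\le e^{-2d/5}\le n^{-2}.$$
The total variation is therefore at most $1/(2n)$. ∎

## Appendix C. Proof of Theorem 3

### C.1 The upper bound

Halfspaces in $\mathbb R^k$ induce $O(t^k)$ labelings of $t$ points. The packing lemma for shatter functions [13, Lemma 5.14] bounds their $\delta$-packing numbers by $O(\delta^{-k})$. Each $H_W$ is thus $(A,k)$-regular, with $A$ depending only on $k$. It remains to replace the maximum over $K$ classes in the proof of Theorem 1.

Represent each realizable labeling $\sigma$ of the first block by the minimum-norm solution $(a,b)$ of
$$\sigma_i(\langle a,Wx_i\rangle+b)\ge1\quad\text{for all }i.$$
By the optimality conditions and Carathéodory's theorem, this is also the minimum-norm solution of a subsystem of at most $k+1$ constraints. Run Algorithm 1 with these representatives, making all choices by fixed rules that depend only on the labelings.

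Fix the data and the auxiliary randomness. The score then depends on $W$ only through the realizable labelings of the first two blocks and the values of the representatives on all $m$ points. By Helly's theorem, a labeling is realizable exactly when its restrictions to at most $k+2$ points are. All this information is therefore determined by at most $Cm^{k+2}$ predicates of three kinds:

- a subsystem of at most $k+2$ constraints is feasible;
- the minimum-norm solution of a subsystem of at most $k+1$ constraints satisfies another given constraint;
- that solution labels a given point positively.

Each predicate involves at most $k+2$ vectors $Wx_i$. By quantifier elimination, it is a Boolean combination of at most $C$ polynomial sign conditions of degree at most $C$ in $W$. A collection of $t$ polynomials of bounded degree in $pk$ variables has at most $(Ct)^{pk}$ sign patterns. Both facts are in [5].

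Consequently, the vector of $n$ scores takes at most $(Cnm^{k+2})^{pk}$ values as $W$ varies. Symmetrization and the maximal inequality for finite classes allow us to repeat the proof of Theorem 1 with $Cp\log(nm)$ in place of $\log K$. ∎

### C.2 The lower bound

**Step 1: Halfspaces carry many coordinates.** On the sphere $S^k$ with its uniform probability measure, define
$$\mathcal S\phi(a)=\int\operatorname{sign}\langle a,x\rangle\,\phi(x)\,dx.$$
On spherical harmonics of odd degree $j$, this operator multiplies by a number whose modulus is comparable to $j^{-(k+1)/2}$ [15]. Every smooth odd $\psi$ therefore has an odd preimage. By Hölder's inequality,
$$\|\mathcal S^{-1}\psi\|^2\le C\|\psi\|^{3/2}\|\Delta^{k+1}\psi\|^{1/2},$$
where $\Delta$ is the spherical Laplacian.

Choose $N+1$ caps of radius $\tau\asymp N^{-1/k}$ such that they and their antipodes are disjoint and avoid the poles. Place on each cap a rescaled copy of a fixed smooth bump with range $[0,1]$. Extend it to an odd function $\psi_j$, and put $\psi_u=\sum_ju_j\psi_j$. Disjointness of the supports gives
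$$\|\psi_u\|\le C\tau^{k/2}\|u\|,\qquad\|\Delta^{k+1}\psi_u\|\le C\tau^{k/2-2(k+1)}\|u\|.$$
Hence $\|\mathcal S^{-1}\psi_u\|^2\le C\|u\|^2/\tau$. With $\rho=c\sqrt\tau$, the map $\phi_u=\rho\,\mathcal S^{-1}\psi_u$ is a contraction, and $\sup_a\mathcal S\phi_u(a)=\rho\max_ju_j$ for $u\ge0$.

The integrands are even, so we may restrict to the upper hemisphere and project centrally onto $\mathbb R^k$. Hemispheres become halfspaces, and the poles correspond to the constant classifiers. Halfspaces thus carry $N+1$ coordinates at a scale $\rho\ge cN^{-1/(2k)}$. The resulting tasks have balanced labels, because $\psi_u$ vanishes at the poles.

Call $1/2$ minus the risk the *advantage*. Apply Proposition 2 with $B=1$, $t=\lceil\log_2(8n)\rceil$ and $m'=\lceil Cm\log^2(eL)\rceil$ examples. We obtain $Q_\pm$ whose data laws are within $1/(2n)$. Their mean best advantages $a_\pm$ satisfy
$$0\le a_\pm\le\frac1{\sqrt{2m'}},\qquad g:=a_+-a_-\ge\frac c{\sqrt m\,L^{1/k}\log^3(eL)}.$$

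**Step 2: Tasks that require all $k$ dimensions.** Fix $4k$ unit vectors in $\mathbb R^k$, any $k$ of which are independent, and view them as points on the equator of $S^k$. Around each, place a small congruent cap with an odd bump $\psi$ as above. Call the corresponding tasks $D_{\mathcal S^{-1}\psi}$ *anchors*.

Each anchor has balanced labels and the same best advantage $a_0>0$, which depends only on $k$. A halfspace has advantage zero on it unless the halfspace's parameter lies in the cap or its antipode. By continuity of determinants, we may choose the caps and a constant $0<\delta<1$ small enough that the following holds: halfspaces with unit normals within $2\delta$ of a given proper subspace of $\mathbb R^k$ have nonzero advantage on at most $k-1$ anchors in total. Increase the constant in $m'$ so that $a_\pm\le a_0/8$.

**Step 3: Force a choice.** We use the first $2k$ coordinates and set the others to zero. Embed a task on *side* $i\in\{1,2\}$ by placing its input $z$ in the $i$th block of $k$ coordinates. Fill the other block with independent Gaussian noise of covariance $\sigma^2I$.

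To draw from $Q_i$, choose a side uniformly. With probability $1/2$, embed a uniformly chosen anchor on that side. Otherwise, embed a task from $Q_+$ if the side is $i$, and from $Q_-$ if it is not. The full data laws under $Q_1$ and $Q_2$ are within $1/2$. Under $Q_i$, projection onto block $i$ has advantage at least $(a_0+a_+)/4$.

Call a nonzero vector $w=(w_1,w_2)$ *usable on side 1* if $\|w_2\|\le\delta\|w_1\|$, and define side 2 symmetrically. Suppose a classifier's normal is not usable on a side. On tasks from that side, its probability of predicting $+1$ given $z$ differs from a constant by at most $\min\{1,\|z\|/(\sigma\delta)\}$. There are finitely many tasks, all with balanced labels, so the advantage of such classifiers is uniformly $o(1)$ as $\sigma\to\infty$. Moreover, on side $i$ every classifier is a mixture of halfspaces in $z$ with normal $w_i$.

Let $V\subset\mathbb R^{2k}$ be the row space of a representation restricted to these coordinates, so $\dim V\le k$.

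- Suppose $V$ contains no vector usable on side $i$. Its advantage under $Q_i$ is then at most $(a_0+a_-)/4+o(1)$, and its excess risk is at least $g/4-o(1)$.
- Suppose $V$ contains vectors usable on both sides. Take a unit $v\in V$ usable on side 2. If $w\in V$ is usable on side 1, then $w_1$ lies within $\delta\|w\|\le2\delta\|w_1\|$ of the first-block projection of $V\cap v^\perp$. That projection is a proper subspace. The same reasoning applies to side 2. By Step 2, the total advantage is at most $a_0/8+a_0/16+o(1)$. The excess risk under either $Q_i$ is therefore at least $a_0/16-o(1)\ge g/2-o(1)$.

For large $\sigma$, excess risk below $g/8$ under $Q_i$ thus forces $V$ to contain usable vectors on side $i$ and none on the other side. No representation meets this requirement for both $i=1$ and $i=2$. The testing argument of Lemma 3 gives $\mathfrak M(n,m,\mathbb H_{p,k})\ge g/32$. ∎
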